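\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title[Rectified flow in the plane]{Straightness and Winding of Rectified Flow in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One step of rectified flow from a standard Gaussian to a log-concave target produces a straight coupling whenever the condition number of the target is below $e^{4\pi}$. This constant is known to be sharp in dimensions $d\ge3$, while in dimension one no restriction is needed. We show that the plane behaves like neither case: its critical condition number is finite, strictly larger than $e^{4\pi}$, and at most $(2+\sqrt3)^{12}$. The non-straight example is built from the squared distance to a trapezoid. The constant $e^{4\pi}$ comes from the estimate that tangent vectors turn by at most $\frac14\log\kappa$ along the flow, where $\kappa$ is the condition number. We prove that in the plane this estimate can be replaced by an absolute constant. In particular, two trajectories of the probability flow of a planar strongly log-concave and log-smooth distribution wind around each other only a bounded number of times, however ill-conditioned the distribution is.
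\end{abstract}

\maketitle

\section{Introduction}

Rectified flow \cite{LGL} turns a coupling of two distributions into an ODE that transports one to the other. The endpoints of the ODE form a new coupling, and the procedure can be repeated. Once the coupling is \emph{straight}, the next flow moves at constant velocity and one Euler step samples exactly. A single repetition often appears to suffice in practice \cite{LLF}, which has led to the question of when the first rectified coupling is already straight \cite{BRRS}.

We consider this question for the independent coupling of $\N(0,I_d)$ with a target in the class
\[
\cC_d(\kappa):=\bigl\{Q=e^{-V}\diff y:\ V\in C^2(\R^d),\ mI_d\preceq\nabla^2V\preceq MI_d\text{ for some }0<m\le M\le\kappa m\bigr\}.
\]
Let $\kappa_d$ be the supremum of the $\kappa$ such that the first rectified coupling is straight for every $Q\in\cC_d(\kappa)$. In dimension one the flow map is monotone, so $\kappa_1=\infty$. Wang, Xu, Liu and Zhou \cite[Section~3.2]{WXLZ} prove that $\kappa_d\ge e^{4\pi}$ in every dimension. They show that a tangent vector carried by the flow turns by at most $\frac14\log\kappa$, and that straightness can fail only if this angle reaches $\pi$. Pham, Roy, Rinaldo and Sarkar \cite{PRRS} prove the same bound and match it with a three-dimensional example. Hence $\kappa_d=e^{4\pi}$ for $d\ge3$.

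The plane is therefore the only dimension in which the threshold of \cite{WXLZ} is undecided, and three questions remain. Can straightness fail for a planar log-concave target at all? If so, is the threshold again $e^{4\pi}$? Is $\log\kappa$ the right order for the turning angle? We show that the answers are yes, no and no.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=2em]
\item \textbf{Straightness can fail in the plane.} For every $\kappa>(2+\sqrt3)^{12}$ we construct a smooth $Q\in\cC_2(\kappa)$ whose first rectified coupling is not straight.

\item \textbf{The constant $e^{4\pi}$ is not sharp in the plane.} For no $\kappa>1$ can planar targets approach the turning angle $\frac14\log\kappa$. Together with the example, this gives
\[
2.86\times10^5<e^{4\pi}<\kappa_2\le(2+\sqrt3)^{12}<7.31\times10^6.
\]

\item \textbf{Planar winding is bounded by an absolute constant.} The angle through which a tangent vector, or the difference of two trajectories, can turn is bounded independently of $\kappa$. The corresponding statement is false in dimension three.
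\end{itemize}
We do not determine the exact value of $\kappa_2$. The gap above $e^{4\pi}$ is obtained by compactness and is not explicit, and we do not compute the absolute constant in the winding bound.

\subsection{Related Works}
The closest works are \cite{WXLZ} and \cite{PRRS}. From \cite[Appendix~D]{WXLZ} we take the regularity of the flow and the passage from an angle bound to straightness. The example in \cite[Theorem~4.1]{PRRS} uses a zero-temperature limit to produce a Jacobian with two distinct negative eigenvalues, and our example follows this two-step strategy. Their potential is built in $\R^3$ and then extended to higher dimensions. By Theorem~\ref{thm:gap} below, no construction that reaches $e^{4\pi}$ can be carried out in $\R^2$, so a different potential is needed. The algebraic fact behind ours, that a product of three positive definite matrices can have negative eigenvalues, is classical \cite{Bal}. Earlier sufficient conditions for straightness are in \cite{BRRS}, and the one-dimensional and Gaussian cases are treated in \cite{BRRS,HCD}.

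With a Gaussian source, the first rectified flow is a reparametrization of the heat-flow transport of Kim and Milman \cite{KM}. Its Lipschitz properties are studied in \cite{KM,MS}, and it differs in general from the optimal transport map \cite{Tan}. We are not aware of an earlier bound on its winding that is uniform in the condition number.

\subsection{Organization}
Section~\ref{sec:background} sets up the flow and defines winding. Section~\ref{sec:example} presents the example, and Section~\ref{sec:gap} the improvement on $e^{4\pi}$. Section~\ref{sec:universal} states the absolute winding bound. The proofs are in the appendices.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $JF$ for the Jacobian of a map $F$. For $e\in\R^2$, $e^\perp$ is the rotation of $e$ by $\pi/2$. The \emph{winding} of a continuous path in $\R^2\setminus\{0\}$ over an interval is $\sup\theta-\inf\theta$, where $\theta$ is a continuous argument of the path. The letter $K$ denotes an absolute constant that may change from line to line.

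\section{Background}\label{sec:background}

\subsection{Rectified Flow}
Let $X_0\sim\N(0,I_d)$ and $X_1\sim Q\in\cC_d(\kappa)$ be independent. Set
\[
X_t=(1-t)X_0+tX_1,\qquad v_t(x)=\E[X_1-X_0\mid X_t=x].
\]
Let $\Phi_t$ be the flow of $v_t$ and $T=\Phi_1$. By \cite[Appendix~D]{WXLZ}, $v$ and $Jv$ are continuous on $[0,1]\times\R^d$, $Jv$ is bounded, each $\Phi_t$ is a $C^1$ diffeomorphism, and
\begin{equation}\label{eq:bilip}
M^{-1/2}|\xi|\le|JT(x)\xi|\le m^{-1/2}|\xi|.
\end{equation}
The first rectified coupling is $(X_0,T(X_0))$. Write $T_s=(1-s)\id+sT$. The coupling is \emph{straight} if, for almost every $s\in(0,1)$, the displacement $T(X_0)-X_0$ is almost surely a function of $T_s(X_0)$.

\subsection{Heat-flow Coordinates}
For $\tau>0$, let $e^{-V_\tau}$ be the density of $X_1+\sqrt\tau X_0$. The \emph{posterior} at $(\tau,z)$ is the probability density
\begin{equation}\label{eq:posterior}
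y\longmapsto(2\pi\tau)^{-d/2}\exp\Bigl(V_\tau(z)-V(y)-\frac{|z-y|^2}{2\tau}\Bigr).
\end{equation}
From now on $\E$ and $\Cov$ refer to the posterior, and $\bar y=\E y$. Differentiation and integration by parts give
\begin{equation}\label{eq:moments}
\nabla V_\tau=\frac{z-\bar y}{\tau}=\E\nabla V(y),\qquad
\nabla^2V_\tau=\frac I\tau-\frac{\Cov(y)}{\tau^2},\qquad
\nabla\Delta V_\tau=-\frac{\E[|y-\bar y|^2(y-\bar y)]}{\tau^3}.
\end{equation}
The Cram\'er--Rao and Brascamp--Lieb inequalities give
\begin{equation}\label{eq:cov}
(M+\tau^{-1})^{-1}I\preceq\Cov(y)\preceq(m+\tau^{-1})^{-1}I.
\end{equation}

Put $\tau=(1-t)^2/t^2$ and $z_\tau=\Phi_t(x)/t$, so that $z_0=T(x)$. We call $z_\tau$ a \emph{trajectory} and denote $\tau$-derivatives by a dot. Since $v_t(tz)=(\bar y-tz)/(1-t)$,
\begin{equation}\label{eq:flow}
\dot z_\tau=\tfrac12g_\tau,\quad g_\tau:=\nabla V_\tau(z_\tau),\qquad
\dot J_\tau=\tfrac12\nabla^2V_\tau(z_\tau)J_\tau,\quad J_0=I,
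\end{equation}
where $J_\tau=\partial z_\tau/\partial z_0$ and $J\Phi_t(x)=tJ_\tau\,JT(x)$. The heat equation reads $\partial_\tau V_\tau=\frac12(\Delta V_\tau-|\nabla V_\tau|^2)$, so along a trajectory
\begin{equation}\label{eq:score}
\dot g_\tau=-\tfrac12\nabla^2V_\tau\,g_\tau+\tfrac12\nabla\Delta V_\tau,\qquad
\frac{\mathrm d}{\mathrm d\tau}V_\tau(z_\tau)=\tfrac12\Delta V_\tau.
\end{equation}

\subsection{Winding}
For $d=2$, define
\[
\Theta(\kappa):=\sup\bigl\{\text{winding of }t\mapsto J\Phi_t(x)\xi\text{ over }[0,1]:\ Q\in\cC_2(\kappa),\ x\in\R^2,\ \xi\ne0\bigr\}.
\]
Equivalently, $\Theta(\kappa)$ is the supremum of the winding of $\delta_\tau=J_\tau\delta_0$ over $[0,\infty)$. Translations, reflections, rotations and dilations of $Q$ do not change this winding, so we may take $m=1$ and $M=\kappa$. With this normalization, \eqref{eq:moments} and \eqref{eq:cov} show in any dimension that
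\begin{equation}\label{eq:B}
\nabla^2V_\tau(z_\tau)=\frac I{1+\tau}+4\omega(\tau)B_\tau,\qquad 0\preceq B_\tau\preceq I,\qquad
\omega(\tau):=\frac14\Bigl(\frac\kappa{1+\kappa\tau}-\frac1{1+\tau}\Bigr).
\end{equation}
Note that $\int_0^\infty\omega=\frac14\log\kappa$. The matrix $\widehat J_\tau=J_\tau/\sqrt{1+\tau}$ satisfies
\begin{equation}\label{eq:Jhat}
\frac{\mathrm d}{\mathrm d\tau}\widehat J_\tau=2\omega B_\tau\widehat J_\tau,\qquad \widehat J_\infty=JT(x)^{-1}.
\end{equation}
By Gronwall's inequality, convergence of $B$ in $L^1(\omega\diff\tau)$ implies uniform convergence of $\widehat J$.

In the plane, let $n=\delta/|\delta|$ have argument $\theta$. Then
\begin{equation}\label{eq:theta}
\dot\theta=2\omega\;n^\perp\!\cdot B_\tau n,\qquad |n^\perp\!\cdot B_\tau n|\le\tfrac12.
\end{equation}
Integrating recovers the estimate $\Theta(\kappa)\le\frac14\log\kappa$ of \cite{WXLZ}.

\section{The Straightness Threshold in the Plane}

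\subsection{Failure of Straightness: A Trapezoid Case Study}\label{sec:example}
Consider potentials of the form
\begin{equation}\label{eq:V}
V(y)=\frac\kappa2|y|^2-\frac{\kappa-1}2\dist(y,\Pi)^2+\ell\cdot y,
\end{equation}
where $\Pi$ is a convex polygon. In the half-strip outside a side of $\Pi$, the Hessian has eigenvalue $\kappa$ along the side and eigenvalue $1$ across it. We take a trapezoid with two angles of $120^\circ$ and find a trajectory whose posterior mean visits three consecutive half-strips. The Jacobian along it is close to a product of three stretches whose axes are $60^\circ$ apart.

\begin{theorem}[A planar non-straight coupling]\label{thm:example}
For every $\kappa>(2+\sqrt3)^{12}$, there is a $Q\in\cC_2(\kappa)$ with a $C^\infty$ potential such that $(X_0,T(X_0))$ is not straight. The potential is a rescaled and mollified function of the form \eqref{eq:V}.
\end{theorem}

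Theorem~\ref{thm:example} is proved in Appendix~\ref{app:example}. The crossing of interpolation lines that we exhibit has positive probability, but we give no lower bound on that probability.

\subsection{Straightness Beyond $e^{4\pi}$}\label{sec:gap}
Equality in \eqref{eq:theta} requires both eigenvalues of the Hessian to be extremal while its eigenvectors rotate continuously. In the plane this is incompatible with the convexity and smoothness of $V$, even approximately.

\begin{theorem}[Strict gap in the angle estimate]\label{thm:gap}
For every $\kappa>1$ there is an $\varepsilon>0$ such that
\[
\Theta(\kappa+\varepsilon)\le\tfrac14\log\kappa-\varepsilon.
\]
\end{theorem}

\begin{corollary}[The planar threshold]\label{cor:threshold}
There is an $\varepsilon>0$ such that, for every $Q\in\cC_2(e^{4\pi}+\varepsilon)$, the coupling $(X_0,T(X_0))$ is straight and is a fixed point of rectification. Consequently,
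\[
e^{4\pi}<\kappa_2\le(2+\sqrt3)^{12}.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:gap}.

\section{An Absolute Bound on Winding}\label{sec:universal}

Theorem~\ref{thm:gap} improves the angle estimate by an unspecified amount at each $\kappa$. For large $\kappa$, the dependence on $\kappa$ can be removed altogether.

\begin{theorem}[Bounded winding]\label{thm:universal}
There is an absolute constant $\Theta_*<\infty$ such that $\Theta(\kappa)\le\Theta_*$ for all $\kappa\ge1$.
\end{theorem}

\begin{corollary}[Pairs of trajectories]\label{cor:pairs}
For every $\kappa$, every $Q\in\cC_2(\kappa)$ and all $x\ne x'$, the winding of $\Phi_t(x)-\Phi_t(x')$ over $[0,1]$ is at most $\Theta_*$.
\end{corollary}

The proofs are in Appendix~\ref{app:universal}. They follow the normalized gradient $w=\sqrt\tau\,g_\tau$ and have three parts.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
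\item We compare the density along a trajectory with the mass of the convex hull of the posterior covariance ellipses. This bounds the winding while $w$ is bounded, and shows that $w$ stays large once it is large.
\item When $w$ is large, a tangent vector cannot keep turning relative to $w$. Indeed, by \eqref{eq:flow} and \eqref{eq:score}, $g_\tau\cdot\delta_\tau$ is conserved up to a third-moment term, which we control by integrating by parts in time.
\item When $w$ is large, the winding of $w$ itself is bounded.
\end{enumerate}

\begin{remark}[Comparison with dimension three]\label{rmk:three}
Theorem~\ref{thm:universal} is special to the plane, as the sharpness result of \cite{PRRS} suggests. Let $c=(1+\kappa)/2$ and $0<r<(\kappa-1)/2$, and let $\mathsf R(\phi)$ be the reflection across the direction $\phi$. On $\R^2\times\R$, take
\[
V(y,s)=\tfrac c2(|y|^2+s^2)+\tfrac r2\,\chi(y)\;y\cdot\mathsf R\bigl(\phi(s/N)\bigr)y.
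\]
Here $\phi\in C_c^\infty(\R)$, and $\chi$ is a radial cutoff, equal to $1$ near the origin, with $|y||\nabla\chi|+|y|^2\|\nabla^2\chi\|$ small. For large $N$ we have $I\preceq\nabla^2V\preceq\kappa I$. By symmetry, the flow preserves the axis $y=0$ and the tangent planes orthogonal to it. Apply Lemma~\ref{lem:cold} to the limit path $(0,N(1+c\tau)^{-1/2})$, choosing $\phi((1+c\tau)^{-1/2})$ uniformly close to $\frac\pi4+\int_0^\tau\omega$ and $r$ close to $(\kappa-1)/2$. By \eqref{eq:Jhat} and \eqref{eq:theta}, tangent vectors then wind around the axis by an angle arbitrarily close to $\frac14\log\kappa$. This remark is not used in the proofs.
\end{remark}

\appendix

\section{Additional Details for Section~\ref{sec:background}}

\subsection{Standard Facts}
If $G$ is convex with a $1$-Lipschitz gradient, then \cite[Theorem~2.1.5]{Nes}
\begin{equation}\label{eq:nesterov}
G(y')-G(y)-\nabla G(y)\cdot(y'-y)\ge\tfrac12|\nabla G(y')-\nabla G(y)|^2.
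\end{equation}
Adding the same inequality with $y$ and $y'$ exchanged gives
\begin{equation}\label{eq:coco}
(\nabla G(y')-\nabla G(y))\cdot(y'-y)\ge|\nabla G(y')-\nabla G(y)|^2.
\end{equation}

\begin{lemma}[Planar log-concave densities]\label{lem:lc}
Let $e^{-\Psi}$ be a log-concave probability density on $\R^2$ with mean $b$ and covariance $\Sigma$. Write $\|y\|_\Sigma=|\Sigma^{-1/2}y|$. Then
\begin{enumerate}[label=(\alph*)]
\item $\int|e\cdot(y-b)|^4e^{-\Psi(y)}\diff y\le K(e\cdot\Sigma e)^2$ for every $e$;
\item $|\Psi(y)-\frac12\log\det\Sigma|\le K$ whenever $\|y-b\|_\Sigma\le\frac19$;
\item $\Psi(y)\ge\Psi(b)+K^{-1}\|y-b\|_\Sigma-K$ for every $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By an affine change of variables, take $b=0$ and $\Sigma=I$. Parts (a) and (b) are contained in \cite[Theorems~5.22 and~5.14]{LV}. Let $K_0$ be the constant in (b). The convex set $\{\Psi\le K_0+1\}$ contains the disc of radius $\frac19$ and has area at most $e^{K_0+1}$. It therefore lies in a disc of absolute radius. Outside that disc, (c) follows from convexity along rays. Inside it, (b) and convexity along lines through the origin give $\Psi\ge\Psi(0)-K$.
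\end{proof}

\subsection{The Zero-temperature Limit}
Let $V\in C^{1,1}(\R^d)$ satisfy $I\preceq\nabla^2V\preceq\kappa I$ almost everywhere. The map $(\id+\tau\nabla V)^{-1}$ is $1$-Lipschitz, so $F_\tau:=\nabla V\circ(\id+\tau\nabla V)^{-1}$ is $\kappa$-Lipschitz. Call $y(\tau)$ a \emph{limit path} of $V$ if
\[
z(\tau):=y(\tau)+\tau\nabla V(y(\tau))\quad\text{solves}\quad \dot z=\tfrac12F_\tau(z)=\tfrac12\nabla V(y).
\]
Let $V^R$ be the convolution of $R^2V(\cdot/R)$ with a fixed radial mollifier supported in the unit ball. Then $V^R$ is smooth and $I\preceq\nabla^2V^R\preceq\kappa I$. Additive constants in the potential do not affect the flow.

\begin{lemma}[Realizing a limit path]\label{lem:cold}
Let $y(\tau)$, $\tau\ge0$, be a limit path of $V$, and let $z^R_\tau$ be the trajectory for the potential $V^R$ with $z_0^R=Ry(0)$. Suppose that $\tau>0$ and that $V$ is $C^2$ near $y(\tau)$, with $H=\nabla^2V(y(\tau))$. Then
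\[
\nabla^2V^R_\tau(z^R_\tau)\longrightarrow H(I+\tau H)^{-1}\qquad\text{as }R\to\infty.
\]
\end{lemma}

\begin{proof}
Implicit constants here depend only on $\kappa$ and $d$. Consider the posterior at $(\tau,Rz)$. We have $|\nabla V^R(y)-R\nabla V(y/R)|\le\kappa$, and $\E|y-\bar y|\le\sqrt d$ by \eqref{eq:cov}. Thus \eqref{eq:moments} gives $(Rz-\bar y)/\tau=R\nabla V(\bar y/R)+O(1)$. It follows that, uniformly in $z$,
\[
\bar y/R=(\id+\tau\nabla V)^{-1}(z)+O(\tau/R),\qquad
R^{-1}\nabla V_\tau^R(Rz)=F_\tau(z)+O((1+\tau)/R).
\]
By Gronwall's inequality, $z_\tau^R/R\to z(\tau)$, and hence $\bar y/R\to y(\tau)$ along the trajectory.

The posterior is $1$-strongly log-concave, so its mode is within $\sqrt d$ of $\bar y$. Recenter the posterior density at its mode and divide it by its maximum. The resulting function of $\xi$ is at most $e^{-|\xi|^2/2}$, and it converges pointwise to $\exp(-\frac12\xi\cdot(H+\tau^{-1}I)\xi)$. Therefore $\Cov(y)\to(H+\tau^{-1}I)^{-1}$, and \eqref{eq:moments} gives the claim.
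\end{proof}

\section{Proof of Section~\ref{sec:example}}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Define
\[
e_1=\bigl(\tfrac12,\tfrac{\sqrt3}2\bigr),\quad e_2=(1,0),\quad e_3=\bigl(\tfrac12,-\tfrac{\sqrt3}2\bigr),\qquad
f_1=\bigl(\tfrac{\sqrt3}2,-\tfrac12\bigr),\quad f_2=(0,-1),\quad f_3=\bigl(\tfrac{\sqrt3}2,\tfrac12\bigr),
\]
so that $f_j\perp e_j$. Let $H_j=I+(\kappa-1)e_je_j^\top$. Choose $0=\tau_0<\tau_1<\tau_2<\tau_3=\infty$ such that $\omega$ has integral $\frac1{12}\log\kappa$ over each interval $I_j=(\tau_{j-1},\tau_j)$.

\medskip\noindent\textbf{Step 1: Three stretches.}
Let $B^*_\tau=e_je_j^\top$ on $I_j$. This is the matrix that \eqref{eq:B} associates with $H_j(I+\tau H_j)^{-1}$. For $B=B^*$, the solution of \eqref{eq:Jhat} is
\[
\widehat J^*_\infty=\kappa^{1/4}S_3S_2S_1,\qquad S_j=(\cosh\beta)I+(\sinh\beta)\mathsf R_j,\qquad \beta=\tfrac1{12}\log\kappa,
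\]
where $\mathsf R_j=2e_je_j^\top-I$. Each $S_j$ has determinant $1$. A product of an odd number of planar reflections is traceless, and $\tr(\mathsf R_i\mathsf R_j)=-1$ for $i\ne j$. With $c=\cosh\beta$, we get
\[
\tr(S_3S_2S_1)=2c^3-3c(c^2-1)=-2-(c-2)(c+1)^2.
\]
The hypothesis $\kappa>(2+\sqrt3)^{12}$ says exactly that $c>2$. Thus the trace is below $-2$, and $\widehat J_\infty^*$ has two distinct negative eigenvalues.

\medskip\noindent\textbf{Step 2: The path and the trapezoid.}
Let $g$ and $y$ be the continuous solutions on $[0,\infty)$ of
\begin{equation}\label{eq:path}
\dot y=-\tfrac12(I+\tau H_j)^{-1}g,\quad \dot g=H_j\dot y\quad\text{on }I_j,\qquad y(\tau_1)=0,\quad g(\tau_1)=e_2.
\end{equation}
On $I_j$ the system is diagonal in the basis $(e_j,f_j)$, so the coordinates of $g$ in that basis keep their signs.

On $\overline{I_2}$, $g$ is a positive multiple of $e_2$. Hence $y$ moves strictly monotonically from $0$ to a point $p=-\alpha e_2$ with $\alpha>0$. The vector $e_2$ has positive coordinates in both bases $(e_1,f_1)$ and $(e_3,f_3)$. Writing $\R_+=(0,\infty)$, we conclude that
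\begin{equation}\label{eq:where}
y(\tau)\in\R_+e_1+\R_+f_1\quad\text{on }I_1,\qquad
y(\tau)\in p-\R_+e_3-\R_+f_3\quad\text{on }I_3.
\end{equation}
Also $g=O(\tau^{-1/2})$ and $\dot y=O(\tau^{-3/2})$ at infinity, so $y$ is bounded.

Take $L>\alpha+\sup|y|$, and let $\Pi$ be the trapezoid with vertices $Le_1$, $0$, $p$ and $p-Le_3$. Its sides $[Le_1,0]$, $[0,p]$ and $[p,p-Le_3]$ are parallel to $e_1$, $e_2$ and $e_3$. Their outer normals are $f_1$, $f_2$ and $-f_3$. Let $U_1,U_2,U_3$ be the open half-strips erected outward on these sides. By \eqref{eq:where}, $y(\tau)\in U_j$ on $I_j$ for $j=1,3$. On $I_2$, the path runs along the base of $U_2$.

Define $V$ by \eqref{eq:V} with $\ell=e_2$. Then
\begin{equation}\label{eq:gradV}
\nabla V(y)=y+(\kappa-1)\proj_\Pi(y)+e_2.
\end{equation}
The projection is monotone and $1$-Lipschitz, so $I\preceq\nabla^2V\preceq\kappa I$ almost everywhere. On $\overline{U_j}$, the map $\nabla V$ is affine with linear part $H_j$. Since $\nabla V(0)=e_2$ and $\dot g=H_j\dot y$, we have $g(\tau)=\nabla V(y(\tau))$ for all $\tau$. Moreover,
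\[
\frac{\mathrm d}{\mathrm d\tau}(y+\tau g)=(I+\tau H_j)\dot y+g=\tfrac12g.
\]
Hence $y$ is a limit path of $V$.

\medskip\noindent\textbf{Step 3: Moving off the boundary and smoothing.}
For $\varepsilon>0$, put $V^{(\varepsilon)}(y)=V(y)-\varepsilon f_2\cdot y$. On $I_2$, the path $y_\varepsilon=y+\varepsilon f_2$ lies in $U_2$. It satisfies $\nabla V^{(\varepsilon)}(y_\varepsilon)=g$, because $H_2f_2=f_2$. It is therefore a limit path of $V^{(\varepsilon)}$ on $I_2$, and we extend it to $[0,\infty)$ by solving the defining ODE.

The vector field of that ODE is $\frac12F_\tau(z+\tau\varepsilon f_2)-\frac12\varepsilon f_2$. Thus $y_\varepsilon\to y$ locally uniformly as $\varepsilon\to0$. In particular, for each $j$ and each $\tau\in I_j$, we have $y_\varepsilon(\tau)\in U_j$ for all small $\varepsilon$.

Apply Lemma~\ref{lem:cold} to $V^{(\varepsilon)}$ and $y_\varepsilon$, and let $B^{\varepsilon,R}$ be the resulting matrices in \eqref{eq:B}. At every $\tau\in I_j$ with $y_\varepsilon(\tau)\in U_j$, they converge to $B^*_\tau$ as $R\to\infty$. By dominated convergence,
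\[
\lim_{\varepsilon\to0}\limsup_{R\to\infty}\int_0^\infty\|B_\tau^{\varepsilon,R}-B_\tau^*\|\,\omega(\tau)\diff\tau=0.
\]
Having two distinct negative eigenvalues is an open condition on real $2\times2$ matrices. By \eqref{eq:Jhat}, we can therefore fix $\varepsilon$ and $R$ such that the target $Q\propto\exp(-(V^{(\varepsilon)})^R)$ has a point $x$ at which $JT(x)$ has two distinct negative eigenvalues. This $Q$ belongs to $\cC_2(\kappa)$.

\medskip\noindent\textbf{Step 4: Failure of straightness.}
By \eqref{eq:gradV}, the gradient of the potential of $Q$ differs from the identity by a bounded function. Then \eqref{eq:moments} gives $g_\tau=\bar y+O(1)=z_\tau-\tau g_\tau+O(1)$, uniformly over all trajectories. Consequently,
\[
\frac{\mathrm d}{\mathrm d\tau}\frac{z_\tau}{\sqrt{1+\tau}}=O\bigl((1+\tau)^{-3/2}\bigr).
\]
The ratio on the left equals $T(x')$ at $\tau=0$ and tends to $x'$, where $x'$ is the starting point of the flow. So $T-\id$ is bounded, and every $T_s$ is a proper $C^1$ map of degree one.

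For all $s$ in a nonempty open interval, $\det JT_s(x)<0$. Fix such an $s$. By Sard's theorem, some regular value of $T_s$ has a preimage with negative Jacobian determinant. Since the degree is one, this value has another preimage. Hence there are disjoint open sets $O$ and $O'$ that $T_s$ maps diffeomorphically onto the same open set $O''$.

Suppose that the displacement were almost surely a function of $T_s(X_0)$. Then $X_0=T_s(X_0)-s(T(X_0)-X_0)$ would equal $\psi(T_s(X_0))$ almost surely, for some measurable $\psi$. As $X_0$ has a positive density, this forces both $\psi\in O$ and $\psi\in O'$ almost everywhere on $O''$. This is impossible, so the coupling is not straight.
\end{proof}

\section{Proof of Section~\ref{sec:gap}}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that the claim fails for some $\kappa>1$. Then there are potentials $V^j$ with $I\preceq\nabla^2V^j\preceq(\kappa+1/j)I$, trajectories $z^j$, and tangent vectors along them whose arguments $\theta_j$ change by more than $\frac14\log\kappa-1/j$ over some interval $I_j$. After a reflection, a rotation and a translation, we may assume that this change is an increase, that $\theta_j(0)=0$, and that $\nabla V^j(0)=0$. We also take $V^j(0)=0$. We pass to subsequences without comment.

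\medskip\noindent\textbf{Step 1: The limiting Hessians.}
Let $\omega_j$ and $B^j$ be given by \eqref{eq:B} with $\kappa+1/j$ in place of $\kappa$. Since $|\dot\theta_j|\le\omega_j$,
\[
0\le\int_0^\infty(\omega_j-\dot\theta_j)\le2\Bigl(\int_0^\infty\omega_j-\int_{I_j}\dot\theta_j\Bigr)\longrightarrow0.
\]
Thus $\theta_j\to\theta(\tau):=\int_0^\tau\omega$ uniformly, and $n_j^\perp\cdot B^jn_j\to\frac12$ almost everywhere.

Suppose that $0\preceq B\preceq I$ has off-diagonal entry $\frac12$ in an orthonormal basis. Then $B_{11}B_{22}\ge\frac14$ and $(1-B_{11})(1-B_{22})\ge\frac14$, which forces $B_{11}=B_{22}=\frac12$. Therefore $B_\tau^j\to e(\tau)e(\tau)^\top$ almost everywhere, where $e(\tau)$ is the unit vector with argument $\theta(\tau)+\pi/4$. In other words, with $H=H(\tau)=I+(\kappa-1)ee^\top$,
\begin{equation}\label{eq:limitH}
\nabla^2V^j_\tau(z^j_\tau)\longrightarrow H(I+\tau H)^{-1}\qquad\text{for almost every }\tau.
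\end{equation}

We show that this is impossible on $[1,2]$. Below, implicit constants depend only on $\kappa$. By \eqref{eq:moments}, \eqref{eq:cov}, \eqref{eq:score} and Lemma~\ref{lem:lc}(a), on $[1,2]$ we have
\begin{equation}\label{eq:approx}
\dot g^j=-\tfrac12\nabla^2V_\tau^j(z^j)\,g^j+O(1),\qquad g^j=\nabla V^j(\bar y^j)+O(1),\qquad z^j=\bar y^j+\tau g^j.
\end{equation}
Put $R_j=|g^j_1|$. Since $|y|\le|\nabla V^j(y)|$, the vectors $g^j$, $\bar y^j$ and $z^j$ are $O(1+R_j)$ on $[1,2]$.

\medskip\noindent\textbf{Step 2: The case of bounded $R_j$.}
By the Arzel\`a--Ascoli theorem, $V^j\to V$ in $C^1_{\rm loc}$, where $I\preceq\nabla^2V\preceq\kappa I$ almost everywhere, and $z^j$ converges uniformly on $[1,2]$. Since $V^j(y)\ge|y|^2/2$, the posterior moments converge.

Fix $\tau\in[1,2]$ at which \eqref{eq:limitH} holds, and let $e^{-\Psi}$ be the limiting posterior. By \eqref{eq:moments}, its covariance is $(H+\tau^{-1}I)^{-1}$. Integration by parts and the Cauchy--Schwarz inequality give
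\[
1=\bigl(\E[\,e\cdot(y-\bar y)\;\partial_e\Psi\,]\bigr)^2\le\frac{\E(\partial_e\Psi)^2}{\kappa+\tau^{-1}}=\frac{\E\,\partial_e^2V+\tau^{-1}}{\kappa+\tau^{-1}}.
\]
Hence $\partial^2_eV=\kappa$ almost everywhere. As $\nabla^2V\preceq\kappa I$, this means $\nabla^2V\,e(\tau)=\kappa e(\tau)$ almost everywhere. Since $\dot\theta>0$, we can use two times with linearly independent $e(\tau)$, and we obtain $\nabla^2V=\kappa I$. The limiting posterior covariance is then a multiple of $I$. This contradicts the formula $(H+\tau^{-1}I)^{-1}$.

\medskip\noindent\textbf{Step 3: The case $R_j\to\infty$.}
Now $R_j^{-2}V^j(R_j\,\cdot)\to V$ in $C^1_{\rm loc}$, again with $I\preceq\nabla^2V\preceq\kappa I$ almost everywhere. By \eqref{eq:limitH} and \eqref{eq:approx}, $g^j/R_j$ converges uniformly on $[1,2]$ to a solution of
\[
\dot g=-\tfrac12H(I+\tau H)^{-1}g,\qquad |g(1)|=1.
\]
This solution is smooth and nowhere zero. Because $\dot z^j=g^j/2$, the paths $\bar y^j/R_j=(z^j-\tau g^j)/R_j$ also converge. Their limit $y$ satisfies
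\begin{equation}\label{eq:limitpath}
g=\nabla V(y),\qquad \dot y=-\tfrac12(I+\tau H)^{-1}g,\qquad \dot g=H\dot y.
\end{equation}

The function $G=(V-\frac12|\cdot|^2)/(\kappa-1)$ is convex with a $1$-Lipschitz gradient. Write $\dot y=pe+qe^\perp$ and $a=\nabla G(y)$. By \eqref{eq:limitpath}, $\dot a=pe$. Fix $\tau_0\in(1,2)$. Applying \eqref{eq:nesterov} to $y(\tau_0)$ and $y(\tau)$ gives
\begin{align*}
0&\le\int_{\tau_0}^\tau\bigl(a(r)-a(\tau_0)\bigr)\cdot\bigl(\dot y(r)-\dot a(r)\bigr)\diff r
=\int_{\tau_0}^\tau\!\int_{\tau_0}^rp(s)q(r)\sin\bigl(\theta(s)-\theta(r)\bigr)\diff s\diff r\\
&=-\tfrac16\,p(\tau_0)q(\tau_0)\,\omega(\tau_0)\,(\tau-\tau_0)^3+O(|\tau-\tau_0|^4).
\end{align*}
This holds for $\tau$ on both sides of $\tau_0$, so $pq=0$ on $(1,2)$. By \eqref{eq:limitpath}, $g(\tau)$ is then parallel to $e(\tau)$ or to $e(\tau)^\perp$ at each time, and $\dot g$ is parallel to $g$. The second fact says that the direction of $g$ is constant. This contradicts the first, since the argument of $e$ is continuous and strictly increasing.
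\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Theorem~\ref{thm:gap} with $\kappa=e^{4\pi}$ gives an $\varepsilon>0$ with $\vartheta:=\Theta(e^{4\pi}+\varepsilon)<\pi$. We conclude as in \cite{WXLZ}. The angle between $\xi$ and $JT(x)\xi$ is at most $\vartheta$. By \eqref{eq:bilip},
\[
|JT_s(x)\xi|\ge\cos(\vartheta/2)\min\{1,M^{-1/2}\}\,|\xi|\qquad\text{for all }s,x,\xi.
\]
A $C^1$ map of $\R^d$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism (Hadamard's theorem; see \cite{Pla}). Hence each $T_s$ is a diffeomorphism, and the inverses are uniformly Lipschitz. The displacement equals $(T-\id)\circ T_s^{-1}$ evaluated at $T_s(X_0)$, so the coupling is straight. This velocity field is uniformly Lipschitz and its flow is $T_s$, so rectification returns the same coupling. The upper bound on $\kappa_2$ is Theorem~\ref{thm:example}.
\end{proof}

\section{Proof of Section~\ref{sec:universal}}\label{app:universal}

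\subsection{Technical Preparation}
Fix a planar target $Q=e^{-V}\diff y$ with mean zero, a trajectory, and a tangent vector $\delta$ along it with argument $\theta$ and direction $n$. No constant in this appendix depends on these choices or on $\kappa$. We use the time $u=\log\tau\in\R$, index all quantities by $u$, and denote $u$-derivatives by a prime. Define
\[
w=\sqrt\tau\,g=\frac{z-\bar y}{\sqrt\tau},\qquad Y=\frac{y-\bar y}{\sqrt\tau},\qquad C=\E[YY^\top],\qquad S=\tr C.
\]
By \eqref{eq:cov}, $0\prec C\preceq I$ and $S\le2$. Also $w\to0$ as $u\to-\infty$, because $g$ stays bounded. Equations \eqref{eq:moments}, \eqref{eq:flow} and \eqref{eq:score} become
\begin{equation}\label{eq:u}
z'=\tfrac12e^{u/2}w,\qquad
w'=\tfrac12Cw-\tfrac12\E[|Y|^2Y],\qquad
\theta'=-\tfrac12n^\perp\!\cdot Cn,\qquad
(V_\tau(z))'=1-\tfrac12S.
\end{equation}
At a fixed $y$, the $u$-derivative of the log-posterior is $\frac12(|Y|^2-w\cdot Y)$ plus a term independent of $y$. Hence
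\begin{equation}\label{eq:Cprime}
C'=-C+\tfrac12\Cov\bigl(YY^\top,\ |Y|^2-w\cdot Y\bigr).
\end{equation}

By Lemma~\ref{lem:lc}(a), $\E|Y|^4\le KS^2$. Thus all third and fourth moments of $Y$ are $O(S)$, and $|\E[|Y|^2Y]\cdot w|\le K(w\cdot Cw)^{1/2}$. From \eqref{eq:u} we obtain
\begin{equation}\label{eq:wlower}
|w|'\ge-K,\qquad (|w|^2)'\ge w\cdot Cw-K(w\cdot Cw)^{1/2}\ge-K.
\end{equation}

Let $\mathcal E_u=\{\bar y+\sqrt\tau\,C^{1/2}\xi:|\xi|\le\frac19\}$. Lemma~\ref{lem:lc}(b) and (c), applied to the posterior \eqref{eq:posterior}, give
\begin{gather}
\bigl|V_\tau(z)-V(\bar y)-\tfrac12|w|^2+\tfrac12\log\det C\bigr|\le K,\label{eq:level}\\
V(y)\le V(\tilde y)+\frac{|z-\tilde y|^2}{2\tau}+K\qquad\text{for all }y\in\mathcal E_u,\ \tilde y\in\R^2.\label{eq:nearmin}
\end{gather}

\subsection{The Convex Hull of the Posteriors}

\begin{lemma}[Hull estimate]\label{lem:hull}
Suppose that $|w|\le W$ on $[a,b]$, where $W\ge1$. Let $\mathcal H$ be the closed convex hull of $\bigcup_{a\le u\le b}\mathcal E_u$, with diameter $L_1$ and minimal width $L_2$. Choose orthonormal coordinates in which the minimal width is attained in the second direction. Put $\gamma_i(u)=\min\{1,25L_i^2e^{-u}\}$. Then $C_{ii}\le\gamma_i$ on $[a,b]$, and
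\begin{equation}\label{eq:hull}
|w_a|^2+\int_a^b\sum_{i=1}^2(\gamma_i-C_{ii})\diff u\le K(1+|w_b|^2)+8\log W.
\end{equation}
\end{lemma}

\begin{proof}
The width of $\mathcal E_u$ in the $i$th direction is $\frac29(e^uC_{ii})^{1/2}$, and it is at most $L_i$. This gives $C_{ii}\le\gamma_i$. We now estimate $D:=V_{e^b}(z_b)-V(\bar y_a)-b+\log(L_1L_2)$ from both sides.

\emph{Upper bound.} For $u\in[a,b]$, \eqref{eq:u} gives
\[
|z_u-\bar y_a|\le We^{a/2}+W(e^{u/2}-e^{a/2})=We^{u/2}.
\]
By \eqref{eq:nearmin} and convexity, $V\le V(\bar y_a)+\frac12W^2+K$ on $\mathcal H$. Shrink $\mathcal H$ toward $\bar y_a$ by the factor $W^{-2}$. On the resulting set $\mathcal H'\subset\mathcal H$, convexity gives $V\le V(\bar y_a)+K$. A planar convex body has area at least half the product of its diameter and its minimal width. Thus $\mathcal H'$ has area at least $L_1L_2/(2W^4)$.

By \eqref{eq:wlower}, $|w_u|\le|w_b|+K(b-u)$. It follows that $|z_b-z_u|$, $|z_u-\bar y_u|$ and the diameter of $\mathcal E_u$ are all at most $K(1+|w_b|)e^{b/2}$. So $\mathcal H$ lies within distance $K(1+|w_b|)e^{b/2}$ of $z_b$. Restricting the Gaussian convolution that defines $e^{-V_{e^b}(z_b)}$ to $\mathcal H'$, we get
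\[
D\le K(1+|w_b|^2)+4\log W.
\]

\emph{Lower bound.} By \eqref{eq:level} at time $a$ and the last identity in \eqref{eq:u},
\[
V_{e^b}(z_b)\ge V(\bar y_a)+\tfrac12|w_a|^2-\tfrac12\log\det C_a+(b-a)-\tfrac12\int_a^bS\diff u-K.
\]
We have $\det C_a\le\gamma_1(a)\gamma_2(a)$. Considering separately the cases $25L_i^2e^{-a}\ge1$ and $25L_i^2e^{-a}<1$, one checks that
\[
\log\gamma_i(a)+\int_a^\infty\gamma_i\diff u\le\log(25L_i^2e^{-a})+1.
\]
Since $S=C_{11}+C_{22}$, these inequalities yield
\[
D\ge\tfrac12|w_a|^2+\tfrac12\int_a^b\sum_{i=1}^2(\gamma_i-C_{ii})\diff u-K.
\]
Comparing the two bounds on $D$ proves \eqref{eq:hull}.
\end{proof}

\begin{lemma}[A large gradient stays large]\label{lem:stay}
There is an absolute constant $K_1\ge1$ such that $|w_u|\le K_1(1+|w_b|)$ whenever $u\le b$.
\end{lemma}

\begin{proof}
Let $W=\sup_{u\le b}|w_u|$. We may assume that $W>\max\{1,|w_b|\}$. Since $w\to0$ at $-\infty$, the supremum is attained at some $a<b$. Then \eqref{eq:hull} gives $W^2-8\log W\le K(1+|w_b|^2)$.
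\end{proof}

\begin{lemma}[Winding while the gradient is bounded]\label{lem:bounded}
If $|w|\le W$ on $[a,b]$, where $W\ge1$, then the winding of $\delta$ over $[a,b]$ is at most $KW^2$.
\end{lemma}

\begin{proof}
Use the coordinates of Lemma~\ref{lem:hull}, and split $[a,b]$ at $u_*=\log(25L_2^2)$. One of the two parts may be empty.

For $u\le u_*$ we have $\gamma_1=\gamma_2=1$. Also $|\theta'|=\frac12|n^\perp\cdot(I-C)n|\le\frac12\tr(I-C)$. By \eqref{eq:hull}, the integral of $|\theta'|$ over this part is at most $KW^2$.

For $u\ge u_*$ we have $C_{22}\le e^{u_*-u}$ and $|C_{12}|\le e^{(u_*-u)/2}$. Measuring $\theta$ from the first axis, \eqref{eq:u} gives
\[
\theta'=\tfrac14C_{11}\sin2\theta+r(u),\qquad |r(u)|\le e^{(u_*-u)/2}.
\]
Let $F_\pm$ be an antiderivative of $\theta\mapsto\max\{\pm\sin2\theta,0\}$ with $F_\pm(0)=0$. Then $F_\pm(\theta)=\theta/\pi+O(1)$. Since $C_{11}\ge0$,
\[
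(F_-(\theta))'\le|r|,\qquad (F_+(\theta))'\ge-|r|.
\]
As $\int|r|\le2$, the angle $\theta$ can neither increase nor decrease by more than $K$ over any subinterval of this part.
\end{proof}

\subsection{The Large-gradient Regime}
In the next two lemmas we assume that
\begin{equation}\label{eq:large}
|w_u|\ge W_0\qquad\text{for all }u\ge u_1,
\end{equation}
where $W_0$ is a sufficiently large absolute constant. The constants $K$ in their proofs do not depend on $W_0$.

\begin{lemma}[Winding relative to the gradient]\label{lem:relative}
Under \eqref{eq:large}, a continuous determination of the angle from $w$ to $\delta$ varies by at most $2\pi$ on $[u_1,\infty)$.
\end{lemma}

\begin{proof}
Write $w=\rho n+\eta n^\perp$ and $Y=Y_\parallel n+Y_\perp n^\perp$. Set $C_\parallel=\E Y_\parallel^2$, $C_\perp=\E Y_\perp^2$ and $C_\times=\E Y_\parallel Y_\perp$. The frame $(n,n^\perp)$ rotates at the rate $\theta'=-C_\times/2$. Hence \eqref{eq:u} and \eqref{eq:Cprime} give
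\begin{align}
\rho'&=\tfrac12\rho C_\parallel-\tfrac12\E Y_\parallel^3-\tfrac12\E[Y_\parallel Y_\perp^2],\label{eq:rho}\\
\eta'&=\tfrac12\eta C_\perp+\rho C_\times+O(S),\label{eq:eta}\\
C_\times'&=-\tfrac12\eta\,\E[Y_\parallel Y_\perp^2]+O\bigl((1+|\rho|)S\bigr).\label{eq:cross}
\end{align}

We claim that if $\rho\ge W_0/2$ at some time in $[u_1,\infty)$, then $\rho>W_0/4$ at all later times. Otherwise there is an interval $[a,b]\subset[u_1,\infty)$ with $\rho_a=W_0/2$, $\rho_b=W_0/4$ and $W_0/4\le\rho\le W_0/2$ throughout. On this interval $|\eta|\ge W_0/2\ge\rho$ by \eqref{eq:large}.

Since $|C_\times|\le\frac14C_\perp+C_\parallel$, equations \eqref{eq:rho} and \eqref{eq:eta} give
\[
(\log|\eta|)'\ge\tfrac14C_\perp-C_\parallel-\frac{KS}{W_0},\qquad
(\log\rho)'\ge\tfrac12C_\parallel-\frac{KS}{W_0}.
\]
For large $W_0$, it follows that $(\log(|\eta|\rho^3))'\ge S/8$. Because $\rho\le\rho_a$, we obtain
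\begin{equation}\label{eq:etagrowth}
|\eta_u|\ge\frac{W_0}2\exp\Bigl(\frac18\int_a^uS\Bigr),\qquad\text{and hence}\qquad \int_a^b\frac S{|\eta|}\diff u\le\frac{16}{W_0}.
\end{equation}

By Lemma~\ref{lem:lc}(a), $|\E Y_\parallel^3|\le KC_\parallel\le\rho C_\parallel$ for large $W_0$. Substituting \eqref{eq:cross} into \eqref{eq:rho} therefore gives $\rho'\ge C_\times'/\eta-KW_0S/|\eta|$. Moreover $|C_\times|\le1$, and $|\eta'|\le KS|\eta|$ by \eqref{eq:eta}. Thus
\[
\Bigl(\rho-\frac{C_\times}\eta\Bigr)'\ge-\frac{KW_0S}{|\eta|}.
\]
Integrating and using \eqref{eq:etagrowth}, we find $W_0/4=\rho_a-\rho_b\le K$. This is false for large $W_0$, which proves the claim.

The claim also applies to $-\delta$. Therefore, once $\delta$ is parallel to $\pm w$, it is never again orthogonal to $w$. Both before and after the first such time, the angle from $w$ to $\delta$ stays in an interval of length $\pi$.
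\end{proof}

\begin{lemma}[Winding of the gradient]\label{lem:w}
Under \eqref{eq:large}, the winding of $w$ over $[u_1,\infty)$ is at most $K$.
\end{lemma}

\begin{proof}
Let $\sigma^2$ be the smallest eigenvalue of the covariance of $Q$, and let $\nu$ be a corresponding unit eigenvector. Put
\[
h=\frac z{\sqrt\tau},\qquad k=\frac{\bar y}{\sqrt\tau}=h-w,\qquad w^\circ=\sqrt\tau\,\nabla V_\tau(0).
\]
Then $h'=-k/2$.

The density $e^{-V_\tau}$ is log-concave, with mean zero and covariance at least $(\sigma^2+\tau)I$. By Lemma~\ref{lem:lc}(b) and convexity, $|\nabla V_\tau|\le K(\sigma^2+\tau)^{-1/2}$ on the centered disc of radius $\frac1{18}(\sigma^2+\tau)^{1/2}$. For large $W_0$, this gives
\begin{equation}\label{eq:outside}
|w^\circ|\le K,\qquad |z_u|\ge\sigma/18\quad\text{for }u\ge u_1.
\end{equation}

The function $V_\tau(\sqrt\tau\,\cdot)$ is convex with a $1$-Lipschitz gradient. By \eqref{eq:coco}, $(w-w^\circ)\cdot(k+w^\circ)\ge0$. The two vectors in this product sum to $h$. So each has a nonnegative inner product with $h$, and their squared norms add up to at most $|h|^2$. With $\Lambda=|h|^2-|w|^2$, it follows that on $[u_1,\infty)$
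\begin{equation}\label{eq:hfacts}
|h|\ge|w|-K,\qquad w\cdot h\ge-K|h|,\qquad |h|'\le K,\qquad |k|^2\le2\Lambda+K|h|.
\end{equation}
For large $W_0$, we have $|h|\ge2$, and $w$ is never a negative multiple of $h$. The windings of $w$ and $h$ thus differ by at most $2\pi$, and it suffices to bound that of $h$. The angular speed of $h$ is at most $\min\{|w|,|k|\}/(2|h|)$. We treat three consecutive intervals.

\emph{First interval.} Let $u_2\ge u_1$ be the first time at which $|w|\ge|h|/2$. Before that time, \eqref{eq:wlower} and $h'=(w-h)/2$ give
\[
\Bigl(\log\frac{|w|}{|h|}\Bigr)'\ge-\frac K{W_0}+\frac12-\frac{|w|}{2|h|}\ge\frac18.
\]
Hence $u_2<\infty$ and $\int_{u_1}^{u_2}|w|/(2|h|)\diff u\le2$.

\emph{Second interval.} Put $W=|h_{u_2}|\ge W_0-K$ and $s=u-u_2$. By \eqref{eq:wlower} and \eqref{eq:hfacts},
\[
W/2-K(1+s)\le|h|\le W+Ks\qquad\text{for }s\ge0.
\]
For large $W_0$, we therefore have $W/4\le|h|\le2W$ when $0\le s\le8\log W$. Next, $h\cdot k=\frac12(\Lambda+|k|^2)$. With \eqref{eq:wlower}, this gives
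\[
\Lambda'\le-h\cdot k+K\le-\tfrac12\Lambda+K,\qquad\text{so that}\qquad \Lambda\le W^2e^{-s/2}+K.
\]
By \eqref{eq:hfacts}, $|k|/|h|\le K(e^{-s/4}+W^{-1/2})$ for $0\le s\le8\log W$. The integral of this bound over the same range is at most $K$.

\emph{Third interval.} Let $s\ge8\log W$. Apply Lemma~\ref{lem:lc}(c) to $Q$, and then \eqref{eq:nearmin} with $y=\bar y$ and $\tilde y=0$. This gives
\[
|\bar y\cdot\nu|\le K\sigma\bigl(V(\bar y)-V(0)+K\bigr)\le K\sigma|h|^2.
\]
By \eqref{eq:outside} at time $u_2$, $\sigma\le18We^{u_2/2}$. Hence $|k\cdot\nu|\le KW(W+Ks)^2e^{-s/2}$. The integral of this bound over $s\ge8\log W$ is at most $K/W\le1$. So $h\cdot\nu$ varies by at most $1$ on this interval. Since $|h|\ge2$, the path $h$ cannot meet both of the rays spanned by $\nu$ and $-\nu$. Its winding on this interval is therefore at most $2\pi$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:universal} and Corollary~\ref{cor:pairs}}

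\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix an absolute constant $W_0$ for which Lemmas~\ref{lem:relative} and~\ref{lem:w} hold, and set $W_1=K_1(1+W_0)$. Let $u_1\in(-\infty,\infty]$ be the first time at which $|w|=W_1$. By Lemma~\ref{lem:bounded}, the winding of $\delta$ before $u_1$ is at most $KW_1^2$. If $u_1<\infty$, then Lemma~\ref{lem:stay} shows that \eqref{eq:large} holds. By Lemmas~\ref{lem:relative} and~\ref{lem:w}, the winding of $\delta$ after $u_1$ is at most $2\pi+K$. The endpoints $t=0$ and $t=1$ are covered by continuity of $J\Phi_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
We use the following theorem of Florio \cite{Flo}. Let $(F_t)$ be an isotopy of $C^1$ diffeomorphisms of $\R^2$ starting at the identity, and let $a\ne b$. Then there is a point $c$ on the segment $[a,b]$ such that the net change of argument of $F_t(b)-F_t(a)$ equals that of $JF_t(c)(b-a)$.

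For $t_1<t_2$, apply this to $F_t=\Phi_t\circ\Phi_{t_1}^{-1}$, $t\in[t_1,t_2]$, with $a=\Phi_{t_1}(x')$ and $b=\Phi_{t_1}(x)$. By Theorem~\ref{thm:universal}, the argument of $\Phi_t(x)-\Phi_t(x')$ changes by at most $\Theta_*$ between $t_1$ and $t_2$.
\end{proof}

\begin{thebibliography}{WXLZ26}

\bibitem[Bal68]{Bal} C.~S. Ballantine. Products of positive definite matrices. II. \emph{Pacific J. Math.} 24 (1968), 7--17.

\bibitem[BRRS24]{BRRS} V.~Bansal, S.~Roy, A.~Rinaldo and P.~Sarkar. On the convergence and straightness of rectified flow. arXiv:2410.14949.

\bibitem[Flo19]{Flo} A.~Florio. Torsion and linking number for a surface diffeomorphism. \emph{Math. Z.} 292 (2019), 231--265.

\bibitem[HCD25]{HCD} J.~Hertrich, A.~Chambolle and J.~Delon. On the relation between rectified flows and optimal transport. \emph{NeurIPS}, 2025. arXiv:2505.19712.

\bibitem[KM12]{KM} Y.-H. Kim and E.~Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354 (2012), 827--862.

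\bibitem[LGL23]{LGL} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.

\bibitem[LLF24]{LLF} S.~Lee, Z.~Lin and G.~Fanti. Improving the training of rectified flows. \emph{NeurIPS}, 2024.

\bibitem[LV07]{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem[MS22]{MS} D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382.

\bibitem[Nes04]{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Pla74]{Pla} R.~Plastock. Homeomorphisms between Banach spaces. \emph{Trans. Amer. Math. Soc.} 200 (1974), 169--183.

\bibitem[PRRS26]{PRRS} T.~Pham, S.~Roy, A.~Rinaldo and P.~Sarkar. Setting things straight: on the straightness and non-straightness of two-step rectified flow. arXiv:2610.36090.

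\bibitem[Tan17]{Tan} A.~Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. arXiv:1709.06464.

\bibitem[WXLZ26]{WXLZ} L.~Wang, Z.~Xu, Q.~Liu and H.~H. Zhou. Computational and statistical guarantees of the $c$-rectified flow. arXiv preprint, August 2026.

\end{thebibliography}

\end{document}
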